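\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sym}{\mathrm{S}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\x}{\otimes}
\newcommand{\xp}[1]{^{\otimes #1}}
\newcommand{\ct}{^{\dagger}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\ip}[1]{\langle #1\rangle}
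\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Unitary-equivariant linear programming via Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Grinko and Ozols showed that a semidefinite program whose variable commutes with every $U\xp{p}\x\bar U\xp{q}$, $U\in\U(d)$, becomes a linear program under suitable additional symmetries, and that this linear program can be produced in time that does not grow with $d$. We give a short proof of their theorem. The required idempotents come from Gram--Schmidt orthogonalization of twirled diagonal projectors, and one transposition argument supplies all the multiplicity bounds. No Young diagrams, branching rules, Jucys--Murphy elements or eigenvalue computations are used. The proof also removes the theorem's lower bound on $d$ for partial trace constraints, and it constructs the linear program under $\Sym_p\times\Sym_q$ symmetry whenever $\min(p,q)\le2$ or $d=2$.
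\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An optimization problem with a large symmetry group often has far fewer degrees of freedom than its formulation suggests. To benefit from this, one has to find them without first writing down the large problem.

\subsection{Optimization under unitary equivariance}

A matrix on $p+q$ systems of dimension $d$ is \emph{unitary-equivariant} if it commutes with $U\xp p\x\bar U\xp q$ for all $U\in\U(d)$. The Choi matrix of a basis-independent quantum channel is a typical example. For $p=q=1$, such a matrix is a combination of two projectors, one onto the maximally entangled state and one onto its complement. Positivity then amounts to two scalar inequalities, as Rains used in his work on entanglement distillation \cite{Rains}. Grinko and Ozols \cite{GO} extended this reduction to all $p$ and $q$.

\subsection{Summary of the result}

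We consider semidefinite programs (SDPs) of the form
\begin{equation}\label{eq:SDP}
\begin{aligned}
\max_X\quad&\Tr(CX)\\
\text{s.t.}\quad&\Tr(A_kX)\le b_k,&&k\in[m_1],\\
&\Tr_{S_k}(X)=D_k,&&k\in[m_2],\\
&[X,U\xp p\x\bar U\xp q]=0,&&U\in\U(d),\\
&X\succeq0,
\end{aligned}
\end{equation}
where the matrices $C,A_k,D_k$ have sparse descriptions and $S_k\subseteq[p+q]$. We give a new proof of the following result \cite[Theorem~6.4]{GO}. The precise statement is Theorem~\ref{thm:main}.

\begin{theorem*}[Informal]
Impose on $X$ the walled Brauer algebra symmetry, the Gelfand--Tsetlin symmetry, or, if $\min(p,q)\le2$ or $d=2$, the $\Sym_p\times\Sym_q$ symmetry. Then \eqref{eq:SDP} is equivalent to a linear program (LP) with $n\le N:=(p+q)!$ variables and at most $m_1+m_2N+n$ constraints. The number of operations needed to compute it is bounded independently of $d$.
\end{theorem*}

The proof gives two further things. First, \cite{GO} assumes $d\ge p+q-\min_k|S_k|$ when $m_2>0$, and we do not need this assumption. Second, under $\Sym_p\times\Sym_q$ symmetry, \cite[Section~6.1.3]{GO} identifies the range above but constructs the idempotents only for $\min(p,q)=1$. We construct them throughout the range, which cannot be enlarged (Appendix~\ref{apx:sharp}).

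\subsection{Intuition}

The goal is to write $X=\sum_iv_iE_i$ with mutually orthogonal projectors $E_i$ that are known as combinations of diagrams. Two observations suffice.

The first is that twirling the projector onto all basis strings of a given type produces a combination of central idempotents, and that these combinations are triangular in the lexicographic order. Gram--Schmidt therefore recovers the idempotents. Its only input is a count of the strings fixed by each permutation.

The second is that an algebra of symmetric matrices is commutative. We show that the relevant centralizers consist of symmetric matrices by diagonalizing a single unitary. It follows that each $E_i$ is a product of central idempotents on subsets of the systems.

\subsection{Earlier work}

The proof in \cite{GO} starts from the classification and branching of the simple modules of the algebra of equivariant matrices \cite{BCHLLS}. It computes the spectrum of the Jucys--Murphy elements, shows that they separate paths in the Bratteli diagram, and applies the interpolation algorithm of \cite{DLS}. Permutational symmetry needs a separate argument with King's modification rules and the Littlewood--Richardson rule. Section~\ref{sec:idem} and Section~\ref{sec:sym} below take the place of this material (Sections~4 and~5 and Appendices~B and~C of \cite{GO}). The Jucys--Murphy theorem of \cite{GO} is not needed and is not reproved. We also do not claim that our pre-computation is faster in $N$ than theirs.

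Later work also relies on knowing the irreducible representations. Grinko, Burchardt and Ozols \cite{GBO} find explicit representation matrices and use them to reduce general equivariant SDPs. Goncharov \cite{Gon} evaluates the sum of the Jucys--Murphy elements through a Casimir element, which offers a shortcut for one step of the original route. Man\v{c}inska and Theil \cite{MT} classify the channels with unitary and permutational symmetry in terms of Littlewood--Richardson multiplicity spaces.

The ideas used here are classical, and our contribution is to combine them into a proof of this theorem. Reducing an SDP to a matrix $*$-algebra is a standard method \cite{BGSV}. Twirling by means of a Gram matrix is Weingarten calculus \cite{CS}. The orthogonalization is modelled on the construction of symmetric group characters from permutation characters \cite[Chapter~2]{JK}. Lemma~\ref{lem:lead} is the uniqueness part of the highest weight theorem, proved by Gauss decomposition as in \cite{Zhe}. Lemma~\ref{lem:sym} proves known multiplicity-free statements by Gelfand's trick; see \cite{Kob} for related arguments in much greater generality. We prove both lemmas in full.

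\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and states the two textbook theorems we use. Section~\ref{sec:idem} computes the central idempotents. Section~\ref{sec:main} treats the three symmetries and proves the main theorem.

\section{Preliminaries}\label{sec:prelim}

Fix $d\ge2$ and $p,q\ge0$ with $p+q\ge1$, and let $N:=(p+q)!$. The \emph{left} systems are $L:=[p]$ and the \emph{right} systems are $R:=[p+q]\setminus L$. For $g\in\GL(d,\C)$ put
\[
\phi(g):=g\xp p\x\big((g^{-1})\tp\big)\xp q .
\]
Then $\phi(g)\ct=\phi(g\ct)$, and $\phi(U)=U\xp p\x\bar U\xp q$ for unitary $U$. Matrices carry the inner product $\ip{Y,Z}:=\Tr(Y\ct Z)$. All projectors are Hermitian.

\subsection{Partially transposed permutations}

For $\sigma\in\Sym_{p+q}$, take the matrix that permutes the systems by $\sigma$ and transpose it on the right systems. We denote the result by $\psi(\sigma)$ and call it a \emph{diagram}. These are the matrices of the walled Brauer diagrams: each entry is a product of Kronecker deltas, one per edge. A product of two diagrams is $d^\ell$ times the diagram obtained by stacking them and erasing the $\ell$ closed loops. Set
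\[
\A:=\spn_\C\{\psi(\sigma):\sigma\in\Sym_{p+q}\},\qquad r:=\dim\A\le N.
\]
Partial transposition permutes the entries of a matrix and fixes the diagonal. Hence
\begin{align}
G_{\sigma\tau}:=\ip{\psi(\sigma),\psi(\tau)}&=d^{\,\#\text{cycles of }\sigma^{-1}\tau},\label{eq:gram}\\
\bra x\psi(\sigma)\ket x&=\begin{cases}1&\text{if $x\in[d]^{p+q}$ is constant on the cycles of $\sigma$,}\\0&\text{otherwise.}\end{cases}\label{eq:diag}
\end{align}

We store an element $\sum_\sigma a_\sigma\psi(\sigma)$ of $\A$ as a coefficient vector $a$, which need not be unique. As in \cite{GO}, arithmetic operations, comparisons, and combinatorial operations on objects of size $O(p+q)$, such as stacking two diagrams, have unit cost. A product or inner product in $\A$ then costs $O(N^2)$, and a trace or matrix entry costs $O(N)$.

\subsection{Mixed Schur--Weyl duality}

\begin{theorem}[\cite{Koike,BCHLLS}]\label{thm:SW}
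The algebras $\A$ and $\spn_\C\{\phi(U):U\in\U(d)\}$ are each other's centralizers. The algebra $\A$ commutes with $\phi(g)$ for all $g\in\GL(d,\C)$, and $r=N$ if and only if $d\ge p+q$.
\end{theorem}

This follows from ordinary Schur--Weyl duality and the double commutant theorem, since partial transposition turns conjugation by $g\xp{(p+q)}$ into conjugation by $\phi(g)$. In particular, the Haar \emph{twirl}
\[
\T(Y):=\int_{\U(d)}\phi(W)\,Y\,\phi(W)\ct\,dW
\]
is the orthogonal projection onto $\A$.

All of this applies to any subset $K\subseteq[p+q]$ of the systems, and we write $\phi_K,\psi_K,\A_K$ for the resulting objects. Tensoring with the identity makes $\A_K$ a subalgebra of $\A$. It sends $\psi_K(\tau)$ to $\psi(\tau)$, where the permutation $\tau$ of $K$ is extended by fixed points.

\subsection{Matrix algebras}

We use the structure theorem for matrix $*$-algebras and their inclusions.

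\begin{theorem}[{see \cite[Chapter~III]{Dav}}]\label{thm:blocks}
Let $\B\subseteq\M$ be algebras of complex matrices that contain $I$ and are closed under $\dagger$. Each is $*$-isomorphic to a direct sum of full matrix algebras, called blocks. The units of the blocks, called \emph{primitive central idempotents}, are mutually orthogonal projectors that sum to $I$ and span the center. Label the blocks of $\M$ and $\B$ by their units $P$ and $Q$. There are integers $c_{PQ}\ge0$ such that, in a suitable orthonormal basis, every $B=\bigoplus_QB_Q\in\B$ appears in block $P$ of $\M$ as $\bigoplus_QB_Q\x I_{c_{PQ}}$.
\end{theorem}

The centralizer of $\B$ in $\M$ is therefore
\begin{equation}\label{eq:centralizer}
\bigoplus_{P,Q}I\x\End(\C^{c_{PQ}}),
\end{equation}
and $PQ$ is the unit of the summand $(P,Q)$. Call a projector \emph{minimal} if it has rank one in one block and vanishes in the others. If \eqref{eq:centralizer} is commutative, then all $c_{PQ}\le1$, and so:
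\begin{enumerate}
\item[(a)] the centralizer is spanned by the products $PQ$;
\item[(b)] if $E$ is minimal in $\B$, then each $PE$ is zero or minimal in $\M$.
\end{enumerate}

\section{Primitive central idempotents of \texorpdfstring{$\A$}{A}}\label{sec:idem}

\subsection{Weights and types}

The \emph{weight} of a string $x\in[d]^{p+q}$ is the vector $w\in\mathbb Z^d$ with
\[
w_a:=|\{i\in L:x_i=a\}|-|\{i\in R:x_i=a\}|.
\]
Thus $\phi(\diag(z))\ket x=z^w\ket x$, where $z^w:=\prod_az_a^{w_a}$. The strings of each weight span a joint eigenspace of these diagonal matrices, called a \emph{weight space}. We order weights lexicographically. The \emph{type} of $x$ is the largest rearrangement of its weight, that is, the weight sorted in non-increasing order. Let $\Pi_t$ be the diagonal projector onto the strings of type $t$. Since $\A$ preserves every weight space, it commutes with $\Pi_t$.

Let $P$ be a primitive central idempotent of $\A$. Its range is invariant under every $\phi(g)$. Taking $g$ diagonal shows that the range is the direct sum of its intersections with the weight spaces. Taking $g$ to be a permutation matrix shows that the set of weights that occur is closed under rearrangement. Let $t(P)$ be the largest of them. It is then also the largest type $t$ with $P\Pi_t\ne0$.

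\begin{lemma}\label{lem:lead}
If $t(P)=t(P')$ then $P=P'$.
\end{lemma}

\begin{proof}
Let $\ket v$ be a unit vector of weight $t:=t(P)$ in the range of $P$. An upper unitriangular matrix $g_+$ can only decrease a letter on a left system, and $(g_+^{-1})\tp$ can only increase a letter on a right system. Either change raises the weight. So $\phi(g_+)\ket v-\ket v$ is a combination of strings of weights larger than $t$. It lies in the range of $P$, hence it is zero. Taking adjoints gives $\bra v\phi(g_-)=\bra v$ for lower unitriangular $g_-$. Therefore
\[
\bra v\phi\big(g_-\diag(z)\,g_+\big)\ket v=z^t .
\]
The same holds for a unit vector $\ket{v'}$ of weight $t$ in the range of $P'$. Every $g$ with nonzero leading principal minors has such a factorization, so by continuity $\bra v\phi(g)\ket v=\bra{v'}\phi(g)\ket{v'}$ for all invertible $g$. Since $P$ commutes with $\A$, it is a linear combination of matrices $\phi(U)$. Hence $\bra{v'}P\ket{v'}=\bra vP\ket v=1$. Thus $PP'\ne0$, which forces $P=P'$.
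\end{proof}

\subsection{Orthogonalization}

\begin{proposition}\label{prop:GS}
Apply Gram--Schmidt, without normalizing, to the matrices $\T(\Pi_t)$ in decreasing order of $t$. The nonzero outputs are positive multiples of the primitive central idempotents of $\A$, each occurring once.
\end{proposition}

\begin{proof}
Both $\Pi_t$ and $\phi(W)$ commute with $\A$, so $\T(\Pi_t)$ lies in the center of $\A$. Since $\ip{P,\T(\Pi_t)}=\Tr(P\Pi_t)$, we have
\[
\T(\Pi_t)=\sum_P\frac{\Tr(P\Pi_t)}{\Tr P}\,P .
\]
The coefficient of $P$ is zero if $t(P)<t$ and positive if $t(P)=t$. By induction, the outputs before step $t$ span the same space as the $P$ with $t(P)>t$. Step $t$ removes these terms and leaves those with $t(P)=t$. By Lemma~\ref{lem:lead} there is at most one.
\end{proof}

\begin{example}[$p=q=1$]
Let $\Phi$ project onto the maximally entangled state. The two types consist of the strings $ab$ with $a\ne b$ and the strings $aa$. Their projectors twirl to $\frac d{d+1}(I-\Phi)$ and $\frac1{d+1}(I-\Phi)+\Phi$. Gram--Schmidt returns $\frac d{d+1}(I-\Phi)$ and $\Phi$.
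\end{example}

\begin{proposition}\label{prop:compute}
Rational coefficient vectors for all primitive central idempotents of $\A$ can be computed in $O(rN^2)$ operations.
\end{proposition}

\begin{proof}
Group the strings by the partition $\theta$ of $[p+q]$ into sets of positions that carry equal letters. There are at most $N$ set partitions, since each is the set of cycles of some permutation. A partition with $|\theta|\le d$ parts comes from $d(d-1)\cdots(d-|\theta|+1)$ strings. They share one type, obtained by sorting the numbers $|J\cap L|-|J\cap R|$, $J\in\theta$, together with $d-|\theta|$ zeros. If $d>p+q$, entries $p+1,\dots,d-q$ of every type vanish, so we omit them when storing and comparing types. By \eqref{eq:diag},
\begin{equation}\label{eq:count}
\ip{\psi(\sigma),\Pi_t}=\sum_\theta d(d-1)\cdots(d-|\theta|+1),
\end{equation}
where $\theta$ runs over the partitions of type $t$ each of whose parts is preserved by $\sigma$. Tabulating \eqref{eq:gram} and \eqref{eq:count} takes $O(N^2)$ operations.

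Since $\T$ is the orthogonal projection onto $\A$, the coefficient vectors of $\T(\Pi_t)$ are exactly the solutions of the integer system $(Ga)_\sigma=\ip{\psi(\sigma),\Pi_t}$. The matrix $G$ has rank $r$ and there are at most $N$ types. Gaussian elimination thus finds a rational solution for every type in $O(rN^2)$ operations in total.

Now run Gram--Schmidt on these vectors with the form $a\tp Ga'$. By Proposition~\ref{prop:GS}, an output $Y\in\A$ is zero if and only if $\Tr Y=0$. Otherwise $\frac{\Tr Y}{\ip{Y,Y}}Y$ is the next idempotent. There are at most $r$ nonzero outputs, and removing the component along one of them from all later vectors costs $O(N^2)$.
\end{proof}

\section{From unitary-equivariant SDPs to LPs}\label{sec:main}

\subsection{Types of symmetries}\label{sec:sym}

\begin{definition}[{\cite[Section~6.1]{GO}}]\label{def:sym}
A matrix $X\in\A$ has
\begin{itemize}
\item \emph{walled Brauer algebra symmetry} if it commutes with $\A$;
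\item \emph{Gelfand--Tsetlin symmetry} if it commutes with the center of $\A_{[k]}$ for every $k\in[p+q]$;
\item \emph{$\Sym_p\times\Sym_q$ symmetry} if it commutes with $\A_L\x\A_R$, the span of the permutations that preserve $L$ and $R$.
\end{itemize}
We call the first two symmetries \emph{admissible} for all $p,q,d$, and the third admissible if $\min(p,q)\le2$ or $d=2$.
\end{definition}

One lemma handles the last two symmetries.

\begin{lemma}\label{lem:sym}
Let $K$ and $J$ be disjoint sets of systems with $J\subseteq L$ or $J\subseteq R$. If $|J|\le2$ or $d=2$, then the centralizer of $\A_K\x\A_J$ in $\A_{K\cup J}$ is commutative.
\end{lemma}

\begin{proof}
We work on the systems $K\cup J$ and show that every $X$ in the centralizer satisfies $X\tp=X$. This suffices, since then $XY=(XY)\tp=YX$.

By Theorem~\ref{thm:SW} for $K$, the matrix $X$ is a sum of terms $\phi_K(U)\x M$, where $U$ is unitary and $M$ commutes with the permutations of $J$. As $X=\T(X)$, it is enough to show that the twirl of one such term is symmetric. Conjugating the term by $\phi_{K\cup J}(W)$, $W\in\U(d)$, preserves its form and its twirl, so we may assume that $U$ is diagonal. We may then average the term over conjugation by diagonal $W$. This leaves $U$ unchanged and makes $\bra xM\ket y$ vanish unless $y\in[d]^J$ is a rearrangement of $x$.

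For such $x$ and $y$, some permutation of $J$ exchanges the two strings. This is clear if $|J|\le2$. If $d=2$, swap the positions where $(x_i,y_i)=(1,2)$ with the equally many positions where $(x_i,y_i)=(2,1)$. Hence $\bra xM\ket y=\bra yM\ket x$, and $\phi_K(U)\x M$ is symmetric. Its twirl is symmetric too, because transposing the integrand only replaces $W$ by $\bar W$, which preserves the Haar measure.
\end{proof}

To each symmetry we attach a list of sets of systems, shown in Table~\ref{tab}. Choose a primitive central idempotent $P_K$ of $\A_K$ for each set $K$ in the list, and form the product $\prod_KP_K$. Let $E_1,\dots,E_n$ be all the nonzero products.

\begin{table}[ht]
\begin{tabular}{l|c|c}
Symmetry&Sets $K$&Number of variables $n$\\\hline
Walled Brauer algebra&$[p+q]$&number of blocks of $\A$\\
Gelfand--Tsetlin&$[1],[2],\dots,[p+q]$&sum of the block sizes of $\A$\\
$\Sym_p\times\Sym_q$&$L,\ R,\ [p+q]$&$\sum_{P,Q}c_{PQ}^2$
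\end{tabular}
\medskip
\caption{\label{tab}Here $c_{PQ}$ are the multiplicities of the inclusion $\A_L\x\A_R\subseteq\A$. The last column is the number $n^d_{p,q}(sym)$ of \cite{GO}.}
\end{table}

\begin{proposition}\label{prop:ansatz}
For an admissible symmetry, $E_1,\dots,E_n$ are mutually orthogonal projectors that form a basis of the space $\CC$ of all $X\in\A$ with that symmetry. Their number is given in Table~\ref{tab}, and $n\le r\le N$.
\end{proposition}

\begin{proof}
Any two sets in a list are nested or disjoint, so all the $P_K$ commute. The $E_i$ are thus mutually orthogonal projectors in $\A$ that sum to $I$. In particular they are linearly independent, so $n\le r$.

For the walled Brauer algebra symmetry, $\CC$ is the center of $\A$ and there is nothing more to prove.

For the $\Sym_p\times\Sym_q$ symmetry, apply Lemma~\ref{lem:sym} with $J$ the smaller of $L,R$ and $K$ the other. The claim follows from \eqref{eq:centralizer} and (a), since the primitive central idempotents of $\A_L\x\A_R$ are the products $P_LP_R$.

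For the Gelfand--Tsetlin symmetry, apply Lemma~\ref{lem:sym} with $K=[k-1]$ and $J=\{k\}$, so that $\A_J=\C I$. Starting from $\A_{[1]}=\C I$, induction with (b) shows that $P_{[1]}\cdots P_{[k]}$ is zero or minimal in $\A_{[k]}$. Each $E_i$ is therefore minimal in $\A$, which gives the value of $n$ and shows that $E_i\A E_i=\C E_i$. Every $X\in\CC$ commutes with the $E_i$, so $X=\sum_iE_iXE_i$ lies in their span. Conversely, each $E_i$ commutes with all the $P_{[k]}$ and so lies in $\CC$.
\end{proof}

\subsection{Input specification}

The input is as in \cite[Section~6.2]{GO}. In \eqref{eq:SDP}, the $b_k$ are real. The matrices $C$ and $A_k$ are Hermitian, and each is given as a combination of at most $s\ge1$ diagrams and matrix units $\ket x\bra y$. Each $D_k$ is a Hermitian combination of at most $s$ diagrams on the systems $[p+q]\setminus S_k$. We call an LP \emph{equivalent} to the SDP if a linear map takes its feasible set bijectively to that of the SDP and preserves the objective.

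\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $d\ge2$ be arbitrary, and require $X$ in \eqref{eq:SDP} to have an admissible symmetry. This SDP can be converted to an equivalent LP with $n$ variables and at most $m_1+m_2N+n$ constraints, where $n$ is given in Table~\ref{tab} and
\[
n\le r=\dim\A\le N=(p+q)!.
\]
The algorithm has two stages:
\begin{enumerate}
\item a pre-computation in rational arithmetic, which depends only on $p,q,d$ and the symmetry, and takes $O\big((p+q)r^2N^2\big)$ operations;
\item a conversion, which takes $O\big((1+m_1+m_2)s\cdot nN\big)$ operations.
\end{enumerate}
The bound in (1) depends on $d$ only through $r$. It is the same for all $d\ge p+q$ and smaller for $d<p+q$.
\end{theorem}

\begin{proof}
\emph{Pre-computation.} Apply Proposition~\ref{prop:compute} to each of the $O(p+q)$ sets $K$ in the list, noting that $\dim\A_K\le r$. Multiply the idempotents one set at a time, and discard products of trace zero. At each step the surviving products are nonzero orthogonal projectors in $\A$, so there are at most $r$ of them. Each is multiplied by at most $r$ idempotents, so a step costs $O(r^2N^2)$. This yields rational coefficient vectors $\alpha_i$ of the $E_i$. We also store
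\[
\beta_{i\sigma}:=\ip{\psi(\sigma),E_i}=(G\alpha_i)_\sigma ,
\]
at a cost of $O(nN^2)$. Since these numbers are real, $\beta_{i\sigma}=\Tr(\psi(\sigma)E_i)$.

\emph{Conversion.} By Theorem~\ref{thm:SW} and Proposition~\ref{prop:ansatz}, the equivariant matrices $X\succeq0$ with the chosen symmetry are exactly the sums $X=\sum_iv_iE_i$ with $v_i\ge0$, and $X$ determines $v$. The objective and the inequality constraints are linear in $v$, with real coefficients $\Tr(CE_i)$ and $\Tr(A_kE_i)$. A diagram in $C$ or $A_k$ contributes a multiple of a stored number $\beta_{i\sigma}$. A matrix unit contributes a multiple of an entry of $E_i$, which costs $O(N)$. All these coefficients take $O((1+m_1)snN)$ operations.

For the $k$-th partial trace constraint, let $K_k:=[p+q]\setminus S_k$. A partial trace of an equivariant matrix is equivariant, so $\Tr_{S_k}(X)-D_k$ lies in $\A_{K_k}$. It vanishes if and only if it is orthogonal to every diagram $\psi_{K_k}(\tau)$. This uses only that the diagrams span $\A_{K_k}$, so it holds for every $d$. Moreover,
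\[
\ip{\psi_{K_k}(\tau),\Tr_{S_k}(X)}=\ip{\psi_{K_k}(\tau)\x I,X}=\sum_i\beta_{i\tau}v_i .
\]
The SDP is therefore equivalent to
\begin{equation}\label{eq:LP}
\begin{aligned}
\max_{v\in\R^n}\quad&\textstyle\sum_i\Tr(CE_i)\,v_i\\
\text{s.t.}\quad&\textstyle\sum_i\Tr(A_kE_i)\,v_i\le b_k,&&k\in[m_1],\\
&\textstyle\sum_i\beta_{i\tau}\,v_i=\ip{\psi_{K_k}(\tau),D_k},&&k\in[m_2],\ \tau\text{ a permutation of }K_k,\\
&v_i\ge0,&&i\in[n].
\end{aligned}
\end{equation}
If an equation has a non-real right-hand side, both programs are infeasible, and we replace that equation by $0=1$. There are at most $m_2N$ equations. For each, we look up $n$ stored numbers and evaluate the right-hand side by \eqref{eq:gram} in $O(s)$ operations. This adds $O(m_2(n+s)N)$ operations, which is within the claimed bound.
\end{proof}

\appendix

\section{The range of the permutational reduction}\label{apx:sharp}

The condition ``$\min(p,q)\le2$ or $d=2$'' appears in \cite[Section~6.1.3]{GO} but is not repeated in the statement of \cite[Theorem~6.4]{GO}. We check that it cannot be dropped. This appendix is not used above.

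\begin{proposition}
If $p,q,d\ge3$, the cone of positive semidefinite $X\in\A$ with $\Sym_p\times\Sym_q$ symmetry is not a linear image of a polyhedron.
\end{proposition}

\begin{proof}
For $d\times d$ matrices $A$ and $B$, let $M:=A\xp p\x(B\tp)\xp q$. Then $\Tr(\psi(\sigma)M)$ is the product, over the cycles of $\sigma$, of the trace of the word in $A$ and $B$ read along the cycle. Choose a $6$-cycle $\sigma$ with word $A^2B^2AB$. The matrix $X:=\sum_{\pi\in\Sym_p\times\Sym_q}\psi(\pi\sigma\pi^{-1})$ has $\Sym_p\times\Sym_q$ symmetry. Transposition inverts permutations and so reverses words, giving
\[
\Tr\big((X-X\tp)M\big)=p!\,q!\,(\Tr A)^{p-3}(\Tr B)^{q-3}\,\Tr\big(A^2B^2AB-A^2BAB^2\big).
\]
The last factor equals $2-4$ when $A=\diag(1,2,0,\dots,0)$ and $B$ is the permutation matrix of the cycle $(1\,2\,3)$. The right-hand side is thus a product of nonzero polynomials, so $X\ne X\tp$.

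The products $P_LP_RP_{[p+q]}$ are projectors, and they are real by Proposition~\ref{prop:compute}. They are therefore symmetric, and $X$ is not in their span. Hence some $c_{PQ}\ge2$ in \eqref{eq:centralizer}. The rank-one projectors of $\End(\C^{c_{PQ}})$ give infinitely many extreme rays of the cone, whereas a linear image of a polyhedron is a polyhedron and has finitely many.
\end{proof}

\end{document}
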